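\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\NN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\begin{center}
{\Large\textbf{Oracle Complexity of Monotone Inverse Variational Inequalities:\\[2pt] Linear Rates from the Geometry of the Target Set}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
An inverse variational inequality (IVI) asks for a control that steers a black-box response into a known convex target set $X$. For a monotone $L$-Lipschitz response and a solution of norm at most $D$, the best known dimension-free bound for reaching residual $\epsilon$ is $O(LD/\epsilon)$ evaluations. We show that smoothness of $X$ alone reduces this to a logarithm. If $X$ has curvature at most $1/R$ outside of $m$ directions at each point, then $O((m+LD/R)\log(LD/\epsilon))$ evaluations suffice in any dimension. This follows from a bound that holds for every convex set and is optimal, up to constants, on every H\"older smoothness class. We also prove a converse for each individual set: its complexity lies between the orders $\sqrt{k}$ and $k\log(LD/\epsilon)$, where $k$ is an explicit geometric index, and neither exponent can be improved. For stochastic responses and smooth targets, $O(\log^2(1/\epsilon))$ distinct controls and $\widetilde O(\epsilon^{-2})$ samples suffice.

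\section{Introduction}

Inverse variational inequalities model the control of an equilibrium system that can be observed but is not known in closed form \cite{hhl,hl}. Given a nonempty closed convex set $X\subseteq\R^n$ and a response map $F:\R^n\to\R^n$, the task is to find $x^*\in\R^n$ with $F(x^*)\in X$ and
\begin{align}\label{ivi}\tag{IVI}
\ip{z-F(x^*)}{x^*}\ge0,\quad\forall z\in X.
\end{align}
Accuracy is measured by the residual $H(x,\eta)\triangleq F(x)-\PP_X[F(x)-\eta x]$, $\eta>0$, which vanishes exactly at solutions. In this paper $\epsilon$ bounds the norm of the residual, not its square.

Stochastic IVIs were analyzed under co-coercivity in \cite{apj}. Smith, Alizadeh and Jalilzadeh \cite{saj} removed this assumption by Tikhonov regularization. Their method reaches residual $\epsilon$ in $O(\epsilon^{-4})$ iterations and $O(\epsilon^{-8-4\delta})$ samples for any $\delta>0$, and they ask for sharper rates under additional structure. An IVI is a monotone inclusion, so general-purpose methods also apply. Anchored extragradient methods use $O(LD/\epsilon)$ evaluations \cite{yr,lk21,coz}, and recent stochastic methods use $\widetilde O(LD/\epsilon+\nu^2/\epsilon^2)$ samples of variance $\nu^2$ \cite{lk26}; see also \cite{ala,jlz}. Cutting-plane methods have logarithmic dependence on $\epsilon$, at the price of a factor $n$ \cite{ny,nor}.

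These bounds ignore the one object that the regulator knows exactly, namely $X$. For ordinary variational inequalities, a well-shaped feasible set need not help: order $1/\epsilon$ evaluations are necessary even on a Euclidean ball \cite{nem92}. Geometry is known to help in other ways. Strongly convex sets accelerate conditional gradient methods, which converge linearly when the gradient stays away from zero \cite{lp,gh}. Smooth sets are used in convex minimization in \cite{lg}, and the role of the feasible set in variational inequalities is studied in \cite{apy}. Closest in spirit, Loginov et al.\ \cite{log} obtain the gap rate $\widetilde O(N^{-2})$ for Euclidean-Lipschitz monotone operators on an $\ell_1$ ball. To our knowledge, the dependence of the complexity of \eqref{ivi} on $X$ has not been determined.

A simple observation shows why the inverse problem is different. Suppose that $X$ is the $R$-neighborhood of a closed convex set $X_0$. A nonzero solution of \eqref{ivi} then solves the IVI on $X_0$ for the map $F+\lambda I$, with $\lambda=R/\|x^*\|$. Thus a smooth boundary acts as a regularizer of the kind used in \cite{saj}, but it introduces no bias.

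\subsection{Applications}
\textbf{Road pricing with a tolerance.} Let $x$ be a toll vector and $F(x)$ the induced link flow. Each evaluation of $F$ requires posting tolls and waiting for traffic to settle, so the number of evaluations is the main cost. If flows must lie within distance $R$ of a convex set of desired patterns, our method needs $O((1+LD/R)\log(LD/\epsilon))$ trials, whatever the number of links.

\textbf{Resource-constrained networks.} Suppose that $X$ is bounded and is described by $m$ strictly feasible smooth convex constraints, such as emission or budget limits. Then $X$ has corners, but only in $m$ directions at each point. The number of trials is again logarithmic in $1/\epsilon$, and $m$ is added to the condition number instead of multiplying it.

\subsection{Contribution}
We measure the smoothness of $X$ by a modulus $\rho_m(\tau)$. It records how far a step of length $\tau$ can leave $X$ when $m$ directions may be excluded (Definition \ref{def:rho}). Our results are as follows.
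\begin{enumerate}
\item[(i)] For every $X$ and every $m\ge1$, a monotone Lipschitz IVI can be solved with
\[
O\Big(m\log\frac{2LD}{\epsilon}+LD\int_\epsilon^\infty\frac{\rho_m(\tau)}{\tau^3}\,d\tau\Big)
\]
evaluations (Theorem \ref{thm:main}). This contains the bounds $O(LD/\epsilon)$ and $O(n\log(2LD/\epsilon))$ as extreme cases. It gives dimension-free linear convergence when $\rho_m(\tau)=O(\tau^2)$. Theorem \ref{thm:stoch} treats this last case under noise.
\item[(ii)] The bound is optimal up to constants on each class $\rho_m(\tau)\le\tau^p/R^{p-1}$, $1\le p\le2$ (Theorem \ref{thm:class}).
\item[(iii)] Smoothness in this sense is also necessary. For every individual $X$, the complexity is polynomially equivalent, up to a logarithmic factor, to an index computed from the moduli $\rho_m$ (Theorem \ref{thm:every}). This identifies exactly the families of target sets on which polylogarithmic complexity is possible.
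\end{enumerate}
The method combines level cuts \cite{lnn}, the extragradient inequality \cite{nem04}, accuracy certificates \cite{nor} and the center-of-gravity principle. There are two new ingredients. The localization sets of an IVI are forced to lie near $m$-dimensional subspaces, and soft cuts on a suitable log-concave density handle these $m$ directions and all the others at an additive cost. We count evaluations of $F$ only and make no claim about arithmetic cost. The lower bounds concern deterministic methods.

\section{Preliminaries}
This section fixes the oracle model, defines the geometric quantities, and collects the tools used later.

\textbf{Notation.} The norm is Euclidean, and $B_r$ is the closed ball of radius $r$ about the origin. We write $\PP_X$ for the projection onto $X$ and $N_X$ for its normal cone. The letter $C$ denotes absolute constants. Throughout, $0<\epsilon\le LD$ and $\Lambda\triangleq\log(2LD/\epsilon)$.

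\begin{assumption}\label{as}
The map $F:\R^n\to\R^n$ is monotone and $L$-Lipschitz continuous, and \eqref{ivi} has a solution $x^*$ with $\|x^*\|\le D$.
\end{assumption}

\begin{definition}
The complexity $\NN_X(\epsilon)$ is the least number of evaluations of $F$ with which a deterministic method, knowing $X,L,D,\epsilon$, finds $x$ with $\|H(x,L)\|\le\epsilon$ for every $F$ satisfying Assumption \ref{as}.
\end{definition}

\begin{definition}\label{def:rho}
For an integer $m\ge1$ and $\tau>0$, let
\[
\rho_m(\tau)\triangleq\sup_{z\in X}\ \min_{\dim V\le m}\ \max_{h\in V^\perp,\ \|h\|\le\tau}\dist(z+h,X),
\]
where $V$ ranges over linear subspaces. The corner index $k_X(\epsilon)$ is the least integer $k\ge1$ such that $\rho_k(\tau)\le k\tau^2/(LD)$ for all $\tau\ge\epsilon$.
\end{definition}

The modulus is modeled on Milman's asymptotic moduli of Banach spaces \cite{mil}. It is nondecreasing and $1$-Lipschitz in $\tau$, with $\rho_m(\tau)\le\tau$ and $\rho_n=0$.

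\begin{lemma}\label{lem:ex}
(i) If $X$ is a union of balls of radius $R$, then $\rho_1(\tau)\le\tau^2/(2R)$.

\noindent(ii) Let $X=\{z:\phi_i(z)\le0,\ i\le m\}$, where each $\phi_i$ is convex with $\beta$-Lipschitz gradient. If $\phi_i(\bar z)\le-\gamma<0$ for all $i$ and $X\subseteq\bar z+B_d$, then $\rho_m(\tau)\le\beta d\tau^2/(2\gamma)$.

\noindent(iii) If $1\le p\le2$ and $X=\{(t,u)\in\R\times\R^{n-1}:t\ge\|u\|^p/(2R^{p-1})\}$, then $\rho_1(\tau)\le\tau^p/R^{p-1}$.
\end{lemma}
\begin{proof}
(i) If $z\in c+B_R\subseteq X$ and $h\perp z-c$, then $\|z+h-c\|\le\sqrt{R^2+\tau^2}\le R+\tau^2/(2R)$.

(ii) If $h$ is orthogonal to every $\nabla\phi_i(z)$, then $\phi_i(z+h)\le\gamma t$ with $t=\beta\tau^2/(2\gamma)$. Hence $z'=(z+h+t\bar z)/(1+t)$ lies in $X$, and $\|z+h-z'\|=t\|z'-\bar z\|\le td$.

(iii) Let $\phi(u)=\|u\|^p/(2R^{p-1})$ and $g\in\partial\phi(u)$. The standard H\"older estimate for $\|\cdot\|^p$, whose constant is $2^{2-p}\le2$, gives $\phi(u+h')\le\phi(u)+\ip g{h'}+\|h'\|^p/R^{p-1}$. Take $V$ to be the span of $(-1,g)$.
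\end{proof}

Define $\psi(x)\triangleq\sup_{z\in X}\ip{-z}x$. Then $\partial\psi(x)=\{-z:z\in X,\ -x\in N_X(z)\}$, so \eqref{ivi} is the monotone inclusion $0\in F(x)+\partial\psi(x)$. Let
\[
\res(x)\triangleq\dist(0,F(x)+\partial\psi(x)),
\]
and let $\varphi$ equal $\psi$ on $B_{2D}$ and $+\infty$ elsewhere.

\begin{lemma}\label{lem:res}
Suppose Assumption \ref{as} holds. Then
(i) $\|H(x,\eta)\|\le\res(x)$ for every $\eta>0$;
(ii) $y=x-H(x,L)/L$ satisfies $\res(y)\le2\|H(x,L)\|$;
(iii) $\res(x)\le4\|v\|$ for every $v\in F(x)+\partial\varphi(x)$.
\end{lemma}
\begin{proof}
(i) If $-z\in\partial\psi(x)$, then $z=\PP_X[z-\eta x]$. Hence $H(x,\eta)=(I-\PP_X)[F(x)-\eta x]-(I-\PP_X)[z-\eta x]$, and $I-\PP_X$ is nonexpansive.

(ii) For $z=\PP_X[F(x)-Lx]$ we have $-Ly=F(x)-Lx-z\in N_X(z)$. Moreover, $F(y)-z=H(x,L)+F(y)-F(x)$.

(iii) Write $v=v'+\theta x$, where $v'\in F(x)+\partial\psi(x)$, $\theta\ge0$, and $\theta=0$ unless $\|x\|=2D$. Monotonicity gives $3D\|v\|\ge\ip v{x-x^*}\ge2\theta D^2$. Thus $\|\theta x\|\le3\|v\|$.
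\end{proof}

The next lemma is the basic estimate for the composite fast extragradient method \cite{lk21,coz}. Appendix A recalls the method and its short proof.

\begin{lemma}\label{lem:feg}
Suppose Assumption \ref{as} holds. From any $x_0$, using $2t$ evaluations of $F$, one can compute $x_t$ and $v_t\in F(x_t)+\partial\varphi(x_t)$ with $t\|v_t\|^2\le2L\ip{v_t}{x_0-x_t}$.
\end{lemma}

\begin{lemma}[Gr\"unbaum's inequality for log-concave densities; see \cite{lv}]\label{lem:gr}
A closed half-space that contains the barycenter of a log-concave probability density on $\R^n$ has probability at least $1/e$.
\end{lemma}

\section{Proposed Method}
We now describe the Barycentric Inverse Level (BIL) method. It works on a compact convex set $Y\subseteq B_{2D}$ on which $\psi$ is not identically $+\infty$. A \emph{cut at} $a\in\R^n$ is an affine function $\chi$ such that
\begin{equation}\label{cut}
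\chi(x)-\psi(x)\le\tfrac L2\|x-a\|^2\quad\text{for all }x\in Y.
\end{equation}
Two evaluations of $F$, possibly inexact, produce a cut.

\begin{proposition}\label{prop:cut}
Let $F$ be $L$-Lipschitz continuous and let $\|g_a-F(a)\|\le\delta$. Let $y$ minimize $\psi(x)+\ip{g_a}x+\frac L2\|x-a\|^2$ over $Y$, and let $\|g_y-F(y)\|\le\delta$. Then
\[
\chi(x)=\psi(y)+\ip{g_y}{y-x}-2\delta\diam Y
\]
is a cut at $a$.
\end{proposition}
\begin{proof}
Optimality of $y$ gives $\psi(y)-\psi(x)\le\ip{L(a-y)-g_a}{y-x}$ for $x\in Y$. Since $\|g_y-g_a\|\le L\|a-y\|+2\delta$,
\[
\chi(x)-\psi(x)\le L\|a-y\|\|y-x\|+L\ip{a-y}{y-x}\le\tfrac L2\|x-a\|^2.\qedhere
\]
\end{proof}

The cuts $\chi_i$ collected so far define the concave, upper semicontinuous \emph{model} $f\triangleq\min_i\chi_i-\psi$ on $Y$. Each phase of the method halves an upper bound on $\max f$.

Fix $m\le n$. The function $\ell(\tau)\triangleq D\rho_m(\tau)+\tau^2/L$ is an increasing bijection of $(0,\infty)$. Let $J\ge0$ be the least integer with $2^J\ell(\epsilon)\ge LD^2$. For $0\le j\le J+1$, set
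\begin{equation}\label{par}
\ell_j=2^{J-j}\ell(\epsilon),\qquad\tau_j=\ell^{-1}(\ell_j),\qquad r_j=7\ell_j/\tau_j,\qquad s_j=\sqrt{2\ell_j/L}.
\end{equation}
Since $\epsilon^2/L\le\ell(\epsilon)\le2LD^2$, we have $J+1\le C\Lambda$ and $LD^2\le\ell_0\le2LD^2$.

\begin{algorithm}[H]
\caption{Barycentric Inverse Level (BIL) method}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: $Y$, $m$, $\epsilon$, and the parameters \eqref{par}. Obtain a cut at $0$.
\FOR{$j=0,\dots,J$}
\STATE Set $K_j=\{x\in Y:f(x)\ge0\}$. If $\max f\le2\ell_j$, go to the next phase.
\STATE Choose an $m$-dimensional subspace $V$ with $K_j\subseteq V+B_{r_j}$.
\STATE Let $q$ be the density of $u+\frac{s_j}4\zeta$, where $u$ is uniform on $\PP_VK_j+(V\cap B_{r_j})$ and $\zeta$ is an independent standard Gaussian vector in $\R^n$.
\WHILE{$\max f>2\ell_j$}
\STATE Let $a$ be the barycenter of $q$. Obtain a cut at $a$ and update $f$.
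\STATE If $\{f\ge\ell_j\}\ne\emptyset$, choose a half-space $W\supseteq\{f\ge\ell_j\}$ with $\dist(a,W)\ge s_j$, and multiply $q$ by $\exp(-\dist(\cdot,W)/s_j)$.
\ENDWHILE
\ENDFOR
\STATE \textbf{Output}: convex weights $\alpha_i$ with $\sum_i\alpha_i\chi_i-\psi\le2\ell(\epsilon)$ on $Y$.
\end{algorithmic}
\end{algorithm}

The half-space $W$ exists because, by \eqref{cut}, the closed convex set $\{f\ge\ell_j\}$ is at distance at least $s_j$ from $a$. The weights exist by the minimax theorem, since $\max f\le2\ell_J$ at termination. The first cut gives $\max f\le2LD^2$, so every phase $j$ starts with $\max f\le4\ell_j$. The existence of $V$ then follows from Lemma \ref{lem:thin} below.

\section{Convergence Analysis}
We first show that smoothness of $X$ makes the sets $K_j$ thin in all but $m$ directions.

\begin{lemma}\label{lem:thin}
If $\max f\le4\ell_j$, then $\{f\ge0\}\subseteq V+B_{r_j}$ for some $m$-dimensional subspace $V$.
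\end{lemma}
\begin{proof}
We have $f(x)=\inf_{z\in X}\{\min_i\chi_i(x)+\ip zx\}$. As $Y$ is compact, the minimax theorem provides $z\in X$ such that $\min_i\chi_i(x)+\ip zx\le5\ell_j$ on $Y$. If $f(x)\ge0$, it follows that
\[
\ip{z-z'}x\le\psi(x)+\ip zx\le5\ell_j\quad\text{for all }z'\in X.
\]
Let $V$ be a subspace of dimension $m$ attaining the minimum in Definition \ref{def:rho} for $z$ and $\tau_j$. For $h\in V^\perp$ with $\|h\|\le\tau_j$, put $z'=\PP_X[z+h]$. Then
\[
\ip{-h}x=\ip{z-z'}x+\ip{z'-z-h}x\le5\ell_j+2D\rho_m(\tau_j)\le7\ell_j.
\]
Maximizing over $h$ gives $\dist(x,V)\le r_j$.
\end{proof}

The subspace changes from phase to phase, so we measure progress by packing numbers. Let $M(A,t)$ be the largest size of a subset of $A$ whose pairwise distances exceed $t$, with the convention $M(\emptyset,t)=1$. For a nonempty compact set $A\subseteq V+B_r$ and any $t>0$,
\begin{equation}\label{pack}
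M(A,4r)\le\frac{\vol_m(\PP_VA+(V\cap B_r))}{\vol_m(V\cap B_r)}\le(1+t/r)^mM(A,t).
\end{equation}
Indeed, points of $A$ more than $4r$ apart have projections more than $2r$ apart, and $A$ is covered by $M(A,t)$ balls of radius $t$.

\begin{lemma}\label{lem:soft}
Let $W_1,\dots,W_T$ be the first $T$ half-spaces chosen in phase $j$. If $K'$ is a nonempty compact subset of $K_j\cap W_1\cap\dots\cap W_T$, then
\[
T/7\le\log M(K_j,4r_j)-\log M(K',4r_j)+m\log5+16r_j^2/s_j^2.
\]
\end{lemma}
\begin{proof}
Write $r=r_j$, $s=s_j$ and $\sigma=s/4$. Let $Z_t$ be the integral of $q$ after $t$ multiplications, so $Z_0=1$. The initial density is log-concave by Pr\'ekopa's theorem, and each multiplication preserves this property.

At step $t$, consider the half-space that faces away from $W_t$ and whose boundary passes through the barycenter, parallel to that of $W_t$. On it we have $\dist(\cdot,W_t)\ge s$. Lemma \ref{lem:gr} therefore gives $Z_t\le(1-e^{-1}+e^{-2})Z_{t-1}$, and so $Z_T\le e^{-T/4}$.

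To bound $Z_T$ from below, let $\Psi=\sum_{t\le T}\dist(\cdot,W_t)/s$. For each $u\in\PP_VK'+(V\cap B_r)$, there is $x\in K'$ with $\|u-x\|^2\le2r^2$. Since $x$ lies in every $W_t$, we have $\E\Psi(x+\sigma\zeta)\le T/(4\sqrt{2\pi})\le T/10$. A Gaussian change of measure and Jensen's inequality yield
\[
\E e^{-\Psi(u+\sigma\zeta)}
=\E\exp\Big(-\Psi(x+\sigma\zeta)+\frac{\ip{u-x}\zeta}\sigma-\frac{\|u-x\|^2}{2\sigma^2}\Big)\ge e^{-T/10-16r^2/s^2}.
\]
By \eqref{pack}, such points $u$ make up at least a fraction $M(K',4r)/(5^mM(K_j,4r))$ of $\PP_VK_j+(V\cap B_r)$. Compare the two bounds on $Z_T$ and use $\frac14-\frac1{10}\ge\frac17$.
\end{proof}

Summing over the phases leads to the quantity
\[
Q_m(\epsilon)\triangleq m\Lambda+LD\int_\epsilon^\infty\frac{\rho_m(\tau)}{\tau^3}\,d\tau.
\]

\begin{lemma}\label{lem:count}
Whatever cuts it receives, Algorithm \ref{alg} stops after at most $CQ_m(\epsilon)$ of them. Moreover, $L\ell(\epsilon)/\epsilon^2\le CQ_m(\epsilon)$.
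\end{lemma}
\begin{proof}
Let $T_j$ be the number of cuts in phase $j$, which is finite by Lemma \ref{lem:soft}. Let $K_{J+1}=\{f\ge0\}$ at termination, and put $\Pi_j=\log M(K_j,4r_j)$. We claim that
\begin{equation}\label{phase}
(T_j-1)/7\le\Pi_j-\log M(K_{j+1},8r_j)+m\log5+392L\ell_j/\tau_j^2.
\end{equation}
If $T_j=0$, this holds because $K_{j+1}=K_j$. Otherwise, let $f'$ be the model just before the last cut of the phase, and let $K'=\{f'\ge\ell_j\}$. There is a point $x'$ with $f'(x')>2\ell_j$, and $f'\ge0$ on $K_{j+1}$. Concavity gives $(x'+K_{j+1})/2\subseteq K'$, hence $M(K_{j+1},8r_j)\le M(K',4r_j)$. Lemma \ref{lem:soft} with $T=T_j-1$ now proves \eqref{phase}.

Since $\tau_{j+1}\le\tau_j$, we have $r_{j+1}\ge r_j/2$. Lemma \ref{lem:thin} and \eqref{pack} then give $\Pi_{j+1}\le\log M(K_{j+1},8r_j)+m\log17$. Also, $\tau_0\le\sqrt{L\ell_0}$ implies $r_0\ge7D$, so $\Pi_0=0$. Therefore \eqref{phase} telescopes to
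\[
\sum_{j=0}^JT_j\le Cm(J+1)+CL\sum_{j=0}^J\frac{\ell_j}{\tau_j^2}.
\]
Next, $\tau_j^{-2}=\frac83\int_{\tau_j}^{2\tau_j}\tau^{-3}d\tau$, $\ \sum_{j:\tau_j\le\tau}\ell_j\le2\ell(\tau)$, and $2\tau_0\le3LD$. Consequently,
\[
L\sum_{j=0}^J\frac{\ell_j}{\tau_j^2}\le\frac{16L}3\int_\epsilon^{3LD}\frac{\ell(\tau)}{\tau^3}\,d\tau\le CQ_m(\epsilon).
\]
The term $j=J$ on the left is $L\ell(\epsilon)/\epsilon^2$, so both assertions follow.
\end{proof}

We obtain the main upper bound by converting the output certificate into a point with small residual.

\begin{theorem}\label{thm:main}
Let $X$ be any nonempty closed convex set, let $m\ge1$, and suppose Assumption \ref{as} holds. With at most $CQ_m(\epsilon)$ evaluations of $F$, one can deterministically find $x$ such that $\|H(x,\eta)\|\le\epsilon$ for all $\eta>0$.
\end{theorem}
\begin{proof}
We may assume $m\le n$, since $Q_n\le Q_m$ otherwise. Run Algorithm \ref{alg} on $Y=B_{2D}$, using the cuts of Proposition \ref{prop:cut} with $\delta=0$. Let $y_i$ be the point defining $\chi_i$, and let $x_0=\sum_i\alpha_iy_i$. For any $v\in F(x)+\partial\varphi(x)$, monotonicity of $F$ and convexity of $\varphi$ give
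\[
\ip v{y_i-x}\le\ip{F(y_i)}{y_i-x}+\psi(y_i)-\psi(x)=\chi_i(x)-\psi(x).
\]
Averaging yields $\ip v{x_0-x}\le2\ell(\epsilon)$. Now apply Lemma \ref{lem:feg} from $x_0$ with $t=\lceil64L\ell(\epsilon)/\epsilon^2\rceil$. Then $\|v_t\|^2\le4L\ell(\epsilon)/t\le\epsilon^2/16$. Lemma \ref{lem:res} shows that $x_t$ has the required residual, and Lemma \ref{lem:count} bounds the cost of both steps.
\end{proof}

\begin{corollary}\label{cor:lin}
If $\rho_m(\tau)\le\tau^2/R$ for all $\tau\ge\epsilon$, then $\NN_X(\epsilon)\le C(m+LD/R)\log(2LD/\epsilon)$.
\end{corollary}
\begin{proof}
Use the hypothesis on $[\epsilon,LD]$ and the bound $\rho_m(\tau)\le\tau$ on $[LD,\infty)$. This gives $Q_m(\epsilon)\le(m+LD/R)\Lambda+1$.
\end{proof}

\subsection{Stochastic IVI}
Suppose now that we observe independent samples $G(x,\xi)$ with $\E G(x,\xi)=F(x)$ and $\E\|G(x,\xi)-F(x)\|^2\le\nu^2$. The error in a cut is proportional to $\diam Y$. We therefore shrink $Y$ using recursive regularization \cite{az,cl}.

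\begin{theorem}[Stochastic IVI]\label{thm:stoch}
Suppose Assumption \ref{as} holds and $\rho_m(\tau)\le\tau^2/R$ for all $\tau>0$. Let $k=m+LD/R$ and $\beta\in(0,\frac12]$. With probability at least $1-\beta$, one can find $x$ with $\|H(x,L)\|\le\epsilon$ by sampling at $O(k\Lambda^2)$ points, with a total of
\[
O\Big(k\Lambda^2\Big(1+\frac{\nu^2\Lambda^2}{\epsilon^2}\Big)\log\frac{2k\Lambda}\beta\Big)\quad\text{samples}.
\]
\end{theorem}
\begin{proof}
Put $d_t=2^{-t}D$, and let $S=O(\Lambda)$ be the least integer with $Ld_S\le\epsilon/6$. Set $\epsilon'=\epsilon/(16S)$, $\lambda_t=\epsilon'/d_t$ and $\delta=\epsilon'/48$. Assume for now that every value of $F$ is obtained with error at most $\delta$.

Starting from $F_0=F$ and $c_0=0$, we construct anchors $c_t$ and maps $F_{t+1}=F_t+\lambda_t(\cdot-c_t)$. These maps are $2L$-Lipschitz because $\sum_{t<S}\lambda_t\le12L\epsilon'/\epsilon\le L$. Let $p_0=x^*$, and let $p_t$ be the zero of $F_t+\partial\varphi$ for $t\ge1$. We maintain $\|c_t-p_t\|\le d_t$. Monotonicity gives $\ip{c_t-p_{t+1}}{p_{t+1}-p_t}\ge0$, and hence
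\begin{equation}\label{firm}
\|p_{t+1}-c_t\|^2+\|p_{t+1}-p_t\|^2\le d_t^2.
\end{equation}
In particular, $p_{t+1}$ belongs to $Y=B_{2D}\cap(c_t+B_{d_t})$.

Run Algorithm \ref{alg} for $F_{t+1}$ on this set, with Lipschitz constant $2L$ and accuracy $\epsilon_t=\epsilon'd_t/(32D)$. Since $\log(LD/\epsilon_t)=O(\Lambda)$, it uses $O(k\Lambda)$ cuts. Its certificate is at most $2\ell(\epsilon_t)\le4D\epsilon_t=\epsilon'd_t/8$. On the other hand, strong monotonicity gives
\[
\chi_i(p_{t+1})-\psi(p_{t+1})\ge\lambda_t\|y_i-p_{t+1}\|^2-6\delta d_t.
\]
Thus $c_{t+1}=\sum_i\alpha_iy_i$ satisfies $\lambda_t\|c_{t+1}-p_{t+1}\|^2\le\epsilon'd_t/4$, which is the invariant at $t+1$.

By \eqref{firm}, $\|p_S-c_t\|\le2d_t$ for $t<S$. So the vector $\sum_{t<S}\lambda_t(c_t-p_S)\in F(p_S)+\partial\varphi(p_S)$ has norm at most $\epsilon/8$, and Lemma \ref{lem:res} gives $\|H(p_S,L)\|\le\epsilon/2$. The map $H(x,L)=(I-\PP_X)[F(x)-Lx]+Lx$ is $3L$-Lipschitz. Hence $\|H(c_S,L)\|\le\epsilon$.

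Finally, the geometric median of batch means has error at most $\delta$ with probability $1-\beta'$, using $O((1+\nu^2/\delta^2)\log(1/\beta'))$ samples \cite{min}. Stop the procedure if it exceeds its budget of $O(k\Lambda^2)$ points, and take a union bound over these points.
\end{proof}

Compared with \cite{lk26}, the term $LD/\epsilon$ disappears from both the sample size and the number of distinct controls. The variance term is larger by a factor $k$ and logarithms.

\section{Lower Bounds}
This section shows that Theorem \ref{thm:main} is optimal on smoothness classes and that every set with a large corner index is hard.

By Lemma \ref{lem:res}(ii), a method that succeeds with $N-2$ evaluations can be extended so that its $N$th query $x_N$ has $\res(x_N)\le2\epsilon$. To prove $\NN_X(\epsilon)\ge N-1$, it therefore suffices to force $\res(x_N)>2\epsilon$.

We use the resisting oracle technique \cite{ny,nem92}. Fix $c\in\R^n$ and $\theta\in(0,1)$. After the query $x_t$, the adversary chooses a unit vector $e_t$ orthogonal to the earlier $e_i$ and to $x_1-c,\dots,x_t-c$. After the last query, it chooses $e_{N+1},\dots,e_{2N}$, each orthogonal to the earlier $e_i$ and to all $x_i-c$. Put
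\[
\Sigma=\sum_{i<2N}e_{i+1}e_i^\top,\qquad w=\sum_{i\le2N}\theta^{i-1}e_i.
\]
Then $\|\Sigma\|\le1$ and $(I-\theta\Sigma)w=e_1$. The vector $\Sigma(x_t-c)$ depends only on $x_t$ and $e_1,\dots,e_t$. Hence the adversary can answer consistently for any $F$ that is a fixed linear combination of $x-c$, $\Sigma(x-c)$, $e_1$ and a fixed vector.

For $z\in X$, write $g_z(x)\triangleq\psi(x)+\ip zx\ge0$ and $Z(z,\ell)\triangleq\{x\in B_{D/2}:g_z(x)\le\ell\}$.

\begin{lemma}\label{lem:flat}
Let $\theta=1-1/(4N)$, $b>0$, $\ell\le Lb^2/64$ and $c\in Z(z,\ell)$. Suppose the adversary can always choose the $e_i$ so that $c+bw\in Z(z,\ell)$. Then $\NN_X(\epsilon)\ge N-1$ whenever $\epsilon<Lb/(64\sqrt N)$.
\end{lemma}
\begin{proof}
Let $x^\circ=c+bw$ and $F(x)=z+\frac L2(I-\theta\Sigma)(x-x^\circ)$. This map is $L$-Lipschitz and $\mu$-strongly monotone with $\mu=L/(8N)$. If $v\in F(x)+\partial\psi(x)$, then $v-(F(x)-z)\in\partial g_z(x)$, so
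\begin{equation}\label{flat}
\ip v{x-x^\circ}\ge\mu\|x-x^\circ\|^2-\ell.
\end{equation}
Every coefficient of $w$ is at least $1/2$, so $Nb^2/2\le\|x^\circ-c\|^2\le D^2$. By \eqref{flat}, the solution satisfies $\|x^*-x^\circ\|^2\le\ell/\mu\le Nb^2/8\le D^2/4$. Thus Assumption \ref{as} holds.

Since $x_N-c$ is orthogonal to $e_{N+1},\dots,e_{2N}$, we have $\|x_N-x^\circ\|^2\ge Nb^2/4\ge2\ell/\mu$. Then \eqref{flat} gives $\res(x_N)\ge\frac\mu2\|x_N-x^\circ\|\ge Lb/(32\sqrt N)$.
\end{proof}

\begin{theorem}[Smoothness classes]\label{thm:class}
Let $p\in[1,2]$, $R>0$ and $m\ge1$. Let $\mathcal X$ consist of all nonempty closed convex sets, in all dimensions, with $\rho_m(\tau)\le\tau^p/R^{p-1}$ for all $\tau>0$. If $\epsilon\le C^{-1}\min\{R,LD/m^4\}$, then, up to factors depending only on $p$,
\[
\sup_{X\in\mathcal X}\NN_X(\epsilon)\ \asymp\ m\log\frac{LD}\epsilon+\frac{LD}R\cdot
\begin{cases}(R/\epsilon)^{2-p},&p<2,\\ \log(R/\epsilon),&p=2.\end{cases}
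\]
\end{theorem}
\begin{proof}
For the upper bound, insert $\rho_m(\tau)\le\min\{\tau,\tau^p/R^{p-1}\}$ in Theorem \ref{thm:main}. Appendix B shows that the first term is necessary for $X=\{0\}\subset\R^m$, which has $\rho_m=0$. It remains to obtain the second term up to an additive constant. In both cases below we take $n>3N$.

\textit{Case $p<2$.} Let $X$ be the set in Lemma \ref{lem:ex}(iii), and put $z=0$, $c=(D/4,0)$ and $r=\frac D8(\epsilon/R)^{p-1}$. For $\|u\|\le r$,
\[
\psi(D/4,u)\le\sup_{a\ge0}\Big\{ra-\frac{Da^p}{8R^{p-1}}\Big\}\le r\epsilon,
\]
because the expression in braces is nonpositive for $a\ge\epsilon$. Choose the $e_i$ in $\{0\}\times\R^{n-1}$. Lemma \ref{lem:flat} applies with $\ell=r\epsilon$, $b=r/\sqrt{2N}$ and $N=\lfloor Lr/(128\epsilon)\rfloor$. This gives the claim; if $N=0$ there is nothing to prove.

\textit{Case $p=2$.} Let $X=B_R$, so that $\psi=R\|\cdot\|$. Put $c=0$, $\theta=(1+2R/(LD))^{-1}$, $x^\circ=Dw/\|w\|$, and
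\[
F(x)=\frac L2(I-\Sigma)(x-x^\circ)-\frac RDx^\circ=\frac L2(I-\Sigma)x-\frac{LD}{2\theta\|w\|}e_1.
\]
The number $\|w\|$ is known in advance, and Assumption \ref{as} holds with solution $x^\circ$. Let $v\in F(x_N)+\partial\psi(x_N)$. If $x_N\ne0$ makes an angle $\alpha$ with $x^\circ$, then monotonicity of $F$ gives
\[
\ip v{x_N-x^\circ}\ge R(\|x_N\|+D)(1-\cos\alpha).
\]
Orthogonality to $e_{N+1},\dots,e_{2N}$ gives $\sin^2\alpha\ge\theta^{2N}/2$. Hence $\|v\|\ge R(1-\cos\alpha)\ge R\theta^{2N}/4$. If $x_N=0$, then monotonicity of $\partial\psi$ gives
\[
D\|v\|\ge\tfrac L2\ip{(I-\Sigma)x^\circ}{x^\circ}\ge\tfrac L2(1-\theta)D^2=\theta RD.
\]
In both cases $\res(x_N)\ge\frac R4e^{-4NR/(LD)}$. Therefore $\NN_X(\epsilon)\ge\frac{LD}{4R}\log\frac R{8\epsilon}-2$.
\end{proof}

The last result applies to a given set, with no regularity assumption. Its proof uses the maximal simplex argument for inner and outer radii \cite{per} and the freezing device of discrepancy theory \cite{lm}.

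\begin{theorem}[Every target set]\label{thm:every}
For every nonempty closed convex set $X$, in any dimension,
\[
\frac{\sqrt{k_X(\epsilon)}}{340}-3\ \le\ \NN_X(\epsilon)\ \le\ C\,k_X(\epsilon)\log\frac{2LD}\epsilon.
\]
In particular, a family of sets has complexity polynomial in $\Lambda$ if and only if its corner index is polynomial in $\Lambda$. Neither power of $k_X(\epsilon)$ can be improved.
\end{theorem}
\begin{proof}
The upper bound is Corollary \ref{cor:lin} with $m=k_X(\epsilon)$ and $R=LD/m$. For the lower bound, let $k=k_X(\epsilon)-1$ and $N=\lfloor\sqrt k/340\rfloor$. We may assume $N\ge1$. There is $\tau\ge\epsilon$ with $\rho_k(\tau)>\delta\triangleq k\tau^2/(LD)$. Fix $z\in X$ at which the minimum in Definition \ref{def:rho} exceeds $\delta$, and put
\[
\ell=\frac{D\delta}2=\frac{k\tau^2}{2L},\qquad r=\frac\ell\tau,\qquad Z=Z(z,\ell).
\]

\textit{Step 1: $Z$ is far from every subspace $V$ of dimension at most $k$.} There is $h\in V^\perp$ with $\|h\|\le\tau$ and $\dist(z+h,X)>\delta$. Let $e$ be the unit vector pointing from $z+h$ to its projection onto $X$. Then $\inf_{z'\in X}\ip e{z'-z-h}>\delta$, so
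\[
\delta+g_z(e)<-\ip eh\le\tau\dist(e,V).
\]
By homogeneity of $g_z$, the point $x=\ell e/(\delta+g_z(e))$ lies in $Z$ and has $\dist(x,V)>r$.

\textit{Step 2: $Z$ contains a large simplex.} Let $d=14N\le k$, and take a $d$-dimensional simplex of maximal volume in the compact convex set $Z$. Each facet spans a linear subspace of dimension at most $d$. By Step 1 and maximality, every height of the simplex exceeds $r$.

Let $c$ be its centroid and $E$ its direction space. Let $u_0,\dots,u_d\in E$ be $r$ times the gradients of its barycentric coordinates, so that $\|u_i\|\le1$. Put $b=r/(30N)\le r/(2(d+1))$. Then $c+bw$ lies in the simplex whenever $w\in E$ and $|\ip{u_i}w|\le2$ for all $i$.

\textit{Step 3: the adversary can stay in the simplex.} The quadratic form $\sum_i\ip{u_i}\cdot^2$ on $E$ has trace at most $d+1$. It is therefore bounded by $2\|\cdot\|^2$ on a subspace $E'\subseteq E$ of dimension $7N$. The adversary chooses every $e_t$ in $E'$.

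Let $w_t=\sum_{i\le t}\theta^{i-1}e_i$. Since $\|w_{t-1}\|^2\le t-1$, at most $2(t-1)$ indices $i$ satisfy $|\ip{u_i}{w_{t-1}}|\ge1$. The adversary takes $e_t$ orthogonal to these $u_i$ as well. Altogether there are at most $N+3(t-1)<7N$ linear conditions, so the choice is possible. Each $\ip{u_i}{w_t}$ changes by at most $1$ per step, and stops changing once its absolute value reaches $1$. Thus $|\ip{u_i}w|\le2$ for all $i$.

Finally, $k\ge340^2N^2$ implies
\[
\frac{Lb^2}{64}=\frac{k\,\ell}{115200N^2}\ge\ell,\qquad\frac{Lb}{64\sqrt N}=\frac{k\tau}{3840N^{3/2}}>\epsilon.
\]
Lemma \ref{lem:flat} gives $\NN_X(\epsilon)\ge N-1$, which proves the lower bound.

For small $\epsilon$, the upper bound is attained up to a constant by high-dimensional balls of radius $R\le LD$, as the proof of Theorem \ref{thm:class} shows. Appendix C gives sets that attain the lower bound up to logarithmic factors.
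\end{proof}

\section{Conclusions}
The cost of a monotone IVI is governed by the corners of its target set. Smooth targets, and targets with corners in few directions, allow dimension-free linear convergence with no further assumption on the response. On a high-dimensional Euclidean ball, the inverse problem takes order $\log(1/\epsilon)$ evaluations while the ordinary variational inequality takes order $1/\epsilon$. Conversely, polylogarithmic complexity requires such smoothness. Open questions include an implementation with cheap iterations, lower bounds for randomized methods, and an invariant finer than $k_X$ that determines the complexity of each set up to logarithms.

\appendix
\section*{Appendix A: Proof of Lemma \ref{lem:feg}}
Set $v_0=0$. For $t\ge0$, let $\bar x_t=(tx_t+x_0)/(t+1)$ and
\[
y_t=\bar x_t-\frac{t\,v_t}{(t+1)L},\qquad x_{t+1}=\operatorname{prox}_{\varphi/L}\Big(\bar x_t-\frac{F(y_t)}L\Big),
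\]
\[
v_{t+1}=L(\bar x_t-x_{t+1})+F(x_{t+1})-F(y_t)\in F(x_{t+1})+\partial\varphi(x_{t+1}).
\]
Write $P_t=tv_t$ and $U=(t+1)L(\bar x_t-x_{t+1})$. Lipschitz continuity gives $\|P_{t+1}-U\|\le\|P_t-U\|$, that is,
\[
\|P_{t+1}\|^2-\|P_t\|^2\le2\ip{P_{t+1}-P_t}U.
\]
We also have $t(x_{t+1}-x_t)=x_0-x_{t+1}-U/L$ and $(t+1)(x_{t+1}-x_t)=x_0-x_t-U/L$. Monotonicity therefore yields
\[
0\le t(t+1)\ip{v_{t+1}-v_t}{x_{t+1}-x_t}=\ip{P_{t+1}}{x_0-x_{t+1}}-\ip{P_t}{x_0-x_t}-\tfrac1L\ip{P_{t+1}-P_t}U.
\]
Hence $2L\ip{P_t}{x_0-x_t}-\|P_t\|^2$ is nondecreasing in $t$, and it vanishes at $t=0$.\qed

\section*{Appendix B: The First Term in Theorem \ref{thm:class}}
We smooth the classical cube construction \cite{ny}. Let $X=\{0\}\subset\R^m$, so that $H=F$. Consider $mJ$ queries, the last of which is the output, and divide them into rounds $j=0,\dots,J-1$ of length $m$. Put $c_0=0$, $b_j=4^{-j}D/(2\sqrt m)$ and $\delta=64^{-J}b_0/m$.

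At the $t$th query $x$ of round $j$, choose a coordinate, not yet used in this round, on which $|x-c_j|$ is largest. Let $e_{jt}$ be the corresponding basis vector, signed so that $\ip{e_{jt}}{x-c_j}\ge0$. Set $c_{j+1}=c_j-b_j\sum_te_{jt}$ and define
\begin{align*}
\phi_j(x)&=\max\Big\{\|x-c_j\|_\infty-2b_j,\ \max_{1\le t\le m}\Big[\ip{e_{jt}}{x-c_j}-\frac{tb_j}{4m}\Big]\Big\},\\
f_J(x)&=\|x-c_J\|_\infty-2b_J,\qquad f_j=\max\{\phi_j,\ f_{j+1}/16-b_j/2\}.
\end{align*}
These functions are convex and $1$-Lipschitz. Backward induction gives $-2b_j\le f_j\le\|\cdot-c_j\|_\infty$. Let $\tilde f(x)=\min_y\{f_0(y)+\|x-y\|^2/(2\delta)\}$ and $F=L\delta\nabla\tilde f$. The minimizers of $f_0$ satisfy $\|x\|_\infty\le2b_0$, so Assumption \ref{as} holds.

The value $F(x)$ depends only on the restriction of $f_0$ to $x+B_\delta$. If $x$ is the $t$th query of round $j$, then on this ball the $t$th affine piece of $\phi_j$ dominates the later ones, and $\phi_j\ge-b_j/3$. Since $f_{j+1}\le\|\cdot-c_{j+1}\|_\infty\le\phi_j+3b_j$, we get $f_j=\phi_j$ on the ball. The answer is thus independent of all later choices.

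Next, $\phi_j(c_{j+1})=-b_j$ and $\|c_J-c_{j+1}\|_\infty\le b_j/3$, so $\phi_j(c_J)\le-2b_j/3$. It follows that $f_j(c_J)=f_{j+1}(c_J)/16-b_j/2\le-b_j/2$ for every $j<J$. The last query $x$ has $f_{J-1}(x)\ge-b_{J-1}/4$. Hence
\[
\Delta\triangleq f_0(x)-f_0(c_J)\ge16^{1-J}b_{J-1}/4=16\cdot64^{-J}b_0.
\]
We also have $\|x-c_J\|\le\sqrt m(\Delta+4b_0)$ and $f_0-\delta/2\le\tilde f\le f_0$. By convexity,
\[
\|F(x)\|\ge\frac{L\delta\,\Delta/2}{\sqrt m(\Delta+4b_0)}\ge\frac{LD}{2m^2}\,64^{-2J}.
\]
So $\NN_X(\epsilon)\ge mJ$ whenever the right side exceeds $\epsilon$. For $\epsilon\le LD/(Cm^4)$, we can take $J$ of order $\log(LD/\epsilon)$.\qed

\section*{Appendix C: Sharpness of the Square Root in Theorem \ref{thm:every}}
Let $d$ be large, let $\epsilon=R=LD/d$, and consider the soft maximum constraint
\[
X=\Big\{(t,u)\in\R\times\R^d:t\ge R\log\sum_{i=1}^de^{u_i/R}\Big\}.
\]
We show that $k_X(\epsilon)\ge d/(12\log d)$, whereas $\NN_X(\epsilon)\le C\sqrt d\log^{3/2}d$.

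Take $z=(R\log d,0)$, $\tau=3R\log d$, and a subspace $V$ of dimension at most $d/2-1$. Let $V'$ be the span of $V$ and the $t$-axis. By a trace count, the basis vector of some coordinate $u_i$ has distance at least $1/\sqrt2$ from $V'$. Hence some $h\perp V'$ of norm $\tau$ has $h_i\ge\tau/\sqrt2$. Since $X\subseteq\{t\ge u_i\}$, we get $\dist(z+h,X)\ge\tau/4$. Thus $\rho_k(\tau)\ge\tau/4$ for $k\le d/2-1$, which proves the first claim.

For the second claim, write $x=(x_0,-y)$. Then $\psi(x)$ is finite only if $y\ge0$ and $\sum_iy_i=x_0$, in which case $\psi(x)=R\sum_iy_i\log(y_i/x_0)$. For $z=(t,u)\in X$, let $\omega$ be the probability vector proportional to $(e^{u_i/R})_i$. For $x_0>0$, Pinsker's inequality gives
\[
g_z(x)\ge Rx_0\,\mathrm{KL}(y/x_0\,\|\,\omega)\ge R\|y-x_0\omega\|_1^2/(2x_0).
\]
Run Algorithm \ref{alg} on $B_{2D}$ with the levels $\ell_j=2^{-j}LD^2$, stopping after the first phase with $\ell_j\le\epsilon^2/L$. As in Lemma \ref{lem:thin}, $g_z\le5\ell_j$ on $K_j$ for some $z\in X$. So $K_j$ lies within $\ell_1$-distance $s_j\sqrt{10d}$ of a segment of $\ell_1$-length $4D$. It is therefore covered by at most $1+4D/s_j$ translates of the $\ell_1$ ball $A$ of radius $s_j(1+\sqrt{10d})$.

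With $\sigma=s_j/4$, replace the initial density of phase $j$ by the log-concave function
\[
q=(2\pi\sigma^2)^{-(d+1)/2}\exp\big(-\dist(\cdot,K_j)^2/(2\sigma^2)\big).
\]
It dominates the density of $x+\sigma\zeta$ for every $x\in K_j$. The proof of Lemma \ref{lem:soft} then gives $(T_j-1)/7\le\log\int q$. The McMullen--Vitale inequality \cite{vit} states that the same integral, with a compact convex set $A$ in place of $K_j$, is at most $\exp(\E\sup_{x\in A}\ip x\zeta/\sigma)$. Using the covering,
\[
\log\int q\le\log(1+4D/s_j)+C\sqrt{d\log d}\le C\sqrt{d\log d}.
\]
There are $O(\log d)$ phases, and the final step in the proof of Theorem \ref{thm:main} costs $O(1)$ evaluations.\qed

\begin{thebibliography}{99}\small
\bibitem{ala} A. Alacaoglu, \emph{How to make the gradient mapping small for constrained stochastic min-max problems and beyond}, arXiv:2609.08380, 2026.
\bibitem{apj} Z. Alizadeh, F. Parra Polanco, and A. Jalilzadeh, \emph{A projection-based algorithm for solving stochastic inverse variational inequality problems}, Winter Simulation Conference, 2023.
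\bibitem{az} Z. Allen-Zhu, \emph{How to make the gradients small stochastically: Even faster convex and nonconvex SGD}, NeurIPS, 2018.
\bibitem{apy} I. Anagnostides, I. Panageas, and J. Yan, \emph{On the role of geometry in solving variational inequalities}, arXiv:2611.04151, 2026.
\bibitem{coz} Y. Cai, A. Oikonomou, and W. Zheng, \emph{Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion}, ICML, 2024.
\bibitem{cl} L. Chen and L. Luo, \emph{Near-optimal algorithms for making the gradient small in stochastic minimax optimization}, J. Mach. Learn. Res., 25 (2024).
\bibitem{gh} D. Garber and E. Hazan, \emph{Faster rates for the Frank--Wolfe method over strongly-convex sets}, ICML, 2015.
\bibitem{hhl} B. He, X. He, and H. X. Liu, \emph{Solving a class of constrained `black-box' inverse variational inequalities}, European J. Oper. Res., 204 (2010).
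\bibitem{hl} X. He and H. X. Liu, \emph{Inverse variational inequalities with projection-based solution methods}, European J. Oper. Res., 208 (2011).
\bibitem{jlz} Y. Ji, G. Lan, and J. Zhu, \emph{Computation of strong solutions to stochastic variational inequalities}, arXiv:2609.04188, 2026.
\bibitem{lk21} S. Lee and D. Kim, \emph{Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems}, NeurIPS, 2021.
\bibitem{lk26} S. Lee and D. Kim, \emph{Accelerated algorithms for stochastic monotone inclusions with fixed queries}, arXiv:2609.35631, 2026.
\bibitem{lnn} C. Lemar\'echal, A. Nemirovskii, and Y. Nesterov, \emph{New variants of bundle methods}, Math. Program., 69 (1995).
\bibitem{lp} E. S. Levitin and B. T. Polyak, \emph{Constrained minimization methods}, USSR Comput. Math. Math. Phys., 6 (1966).
\bibitem{lg} N. Liu and B. Grimmer, \emph{Gauges and accelerated optimization over smooth and/or strongly convex sets}, preprint, 2023.
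\bibitem{log} T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh, \emph{The complexity of convex optimization with mismatched geometry}, arXiv:2609.32910, 2026.
\bibitem{lv} L. Lov\'asz and S. Vempala, \emph{The geometry of logconcave functions and sampling algorithms}, Random Structures Algorithms, 30 (2007).
\bibitem{lm} S. Lovett and R. Meka, \emph{Constructive discrepancy minimization by walking on the edges}, SIAM J. Comput., 44 (2015).
\bibitem{mil} V. D. Milman, \emph{Geometric theory of Banach spaces II: Geometry of the unit sphere}, Russian Math. Surveys, 26 (1971).
\bibitem{min} S. Minsker, \emph{Geometric median and robust estimation in Banach spaces}, Bernoulli, 21 (2015).
\bibitem{nem92} A. Nemirovski, \emph{Information-based complexity of linear operator equations}, J. Complexity, 8 (1992).
\bibitem{nem04} A. Nemirovski, \emph{Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems}, SIAM J. Optim., 15 (2004).
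\bibitem{nor} A. Nemirovski, S. Onn, and U. G. Rothblum, \emph{Accuracy certificates for computational problems with convex structure}, Math. Oper. Res., 35 (2010).
\bibitem{ny} A. Nemirovski and D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{per} G. Ya. Perelman, \emph{On the $k$-radii of a convex body}, Siberian Math. J., 28 (1987).
\bibitem{saj} G. Smith, Z. Alizadeh, and A. Jalilzadeh, \emph{Regularized projection algorithms for monotone inverse variational inequalities}, arXiv:2607.03464, 2026.
\bibitem{vit} R. A. Vitale, \emph{The Wills functional and Gaussian processes}, Ann. Probab., 24 (1996).
\bibitem{yr} T. Yoon and E. K. Ryu, \emph{Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm}, ICML, 2021.
\end{thebibliography}

\end{document}
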